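# Between Index Passing and Value Passing: Communication Limits of Novel Word Detection on Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Rohban, Ishwar and Saligrama (2014) detect the novel words of a separable topic model either by passing word indices or by passing values for all $W$ words. We ask when the second cost can be avoided if the servers share a topic matrix but have their own topic priors. We fix the number of topics and the document length. The topic matrix is well conditioned, has row sums of order $1/W$, and has a margin between novel and non-novel words.

For any fixed priors with nonsingular pooled correlation matrix, and a near-linear number of documents, the optimal cost is either $O(\log W)$ or $W^{1-o(1)}$ bits. The expensive case occurs exactly when some topic is geometrically *hidden* from every server. We then show that additional documents can replace communication even in this case. Suppose polylogarithmically many servers have suitably spread prior means, each holds $H\ge W\operatorname{polylog}W$ documents, and some topic is hidden. Then the optimal cost is $1+W^2/H$ up to logarithmic factors. The lower bounds hold for arbitrary interactive protocols.

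## 1 Introduction

A topic model is separable if every topic has a *novel word*, one that occurs in no other topic. Finding these words is the main step of several provable algorithms (Arora et al., 2012; Ding et al., 2013). Ding et al. (2014) proposed two ways to do it when $M=LH$ documents are stored on $L$ servers.

In their Alg.-Index, a server projects its own word co-occurrence matrix on a random direction and reports the maximizing word, using $O(\log W)$ bits. In their Alg.-Value, a server reports projections of all $W$ words, and a fusion center adds them.

The output of Alg.-Value depends only on the pooled corpus, so it does not matter which server stores which document. This is valuable when collections are stored by source, since a sports archive and a legal archive mix topics differently. We study whether this robustness requires communication linear in $W$, given that the answer is only $K$ word indices for $K$ topics.

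We give each server its own topic prior. A topic is *hidden* if a novel word of that topic could, at each server, be mistaken for some non-novel word. Different servers may make different mistakes, so the pooled corpus can still identify the word. For the class of topic matrices in Section 2, we prove the following.

1. **A lower bound.** If a topic is hidden and $M\ge W$, every protocol needs $\Omega(W^2/(LM\log M))$ bits (Theorem 1).
2. **A dichotomy.** Fix the margin and the priors, with nonsingular pooled correlation matrix, and let $CW\log W\le H\le W^{1+o(1)}$. If no topic is hidden, $O(\log W)$ bits suffice. Otherwise the optimal cost is $W^{1-o(1)}$ (Theorem 2). At this sample size the two costs of Ding et al. are the only possible ones, up to $W^{o(1)}$ factors.
3. **A matching protocol.** If the prior means cover a ball at polylogarithmic resolution and $H\ge W\operatorname{polylog}W$, then $(1+W^2/H)\operatorname{polylog}W$ bits per server suffice (Theorem 3). In one example, $W^2$ documents per server reduce the total cost to polylogarithmic, although every topic is hidden.
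4. **A limit with few servers.** Such savings need many servers. With a fixed number of servers, a hidden topic and a small enough margin, the cost is $\Omega(\sqrt W)$ for every $H$ (Theorem 4).

### 1.1 Related Work

Ding et al. (2014) give upper bounds for servers with a common prior. Ding et al. (2015) characterize when novel words are identifiable from a centralized corpus. Damle and Sun (2014) bound the number of random projections needed to find all vertices of a polytope in terms of its solid angles. Centralized minimax rates are studied by Ke and Wang (2017) and Bing et al. (2018). None of these works gives communication lower bounds.

The closest lower bounds are those of Braverman et al. (2016) for sparse estimation. Their machines sample a common distribution, and their data processing inequality assumes a bounded likelihood ratio. Here the servers have different views, tied together by linear relations, and each word may be observed polynomially many times. We use the Hellinger-distance method of Bar-Yossef et al. (2004) and Jayram (2009). Our additional step transports transcript distributions between far-apart inputs using the spectral gap of a Gibbs sampler. That spectrum is known (Diaconis et al., 2008; Khare and Zhou, 2009).

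Andoni et al. (2019) showed that extra samples reduce the communication needed for two-party closeness testing. Huang et al. (2022) study distribution estimation with heterogeneous sources and limited communication. Our Theorem 4 is a reduction from number-on-forehead disjointness (Sherstov, 2014), which also becomes easy with logarithmically many players (Grolmusz, 1994).

Our protocol draws on three known ideas:

- ridge-function expansions (Logan and Shepp, 1975);
- the stable detection of certain singularities in limited-angle tomography (Quinto, 1993);
- norming sets (Jetter et al., 1999).

We know of no earlier version of the dichotomy or of the $W^2/H$ tradeoff.

Section 2 sets up the geometry, Section 3 gives the protocols, Section 4 states the guarantees, and Section 5 gives examples. Deferred proofs are in the supplementary sections.

## 2 Local Topic Geometry and Hidden Topics

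Fix the number of topics $K\ge2$, the document length $N\ge2$, and a constant $\kappa\ge2K$. The vocabulary size $W$ is sufficiently large. Constants $c,C>0$ may depend on $K,N,\kappa$, and any other dependence is stated. Logarithms are natural. Unmarked norms on vectors and matrices are Euclidean and spectral.

Let $\beta$ be the column-stochastic $W\times K$ topic matrix. We call $x_i=W\beta_i^\top\in\mathbb R_+^K$ the *loading* of word $i$. For a margin $0<h\le1/4$, define

$$\mathcal N_k=\{te_k:\kappa^{-1}\le t\le\kappa\},$$

$$Q_h=\{x\ge0:\ \kappa^{-1}\le\|x\|_1\le\kappa,\ \ \|x\|_\infty\le(1-h)\|x\|_1\}.$$

The set $Q_h$ is compact and convex. The class $\mathcal B_h$ consists of the topic matrices such that:

- every loading lies in $Q_h\cup\mathcal N_1\cup\dots\cup\mathcal N_K$;
- every $\mathcal N_k$ contains a loading (separability);
- $W^{-1}\sum_i x_ix_i^\top\succeq\kappa^{-2}I$.

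Server $l$ holds $H$ independent documents. Each is generated by drawing topic weights $\theta$ from a prior $\pi_l$ and then $N$ independent words from $\beta\theta$. Write $a_l=\mathbb E_{\pi_l}\theta$ and $R_l=\mathbb E_{\pi_l}\theta\theta^\top$. The pooled correlation matrix is $R=L^{-1}\sum_lR_l$.

Servers write on a shared blackboard, using public and private coins and any number of rounds. The *cost* $B$ is the maximum total number of bits written. The fusion center outputs $K$ words from the transcript and the public coins. A protocol *succeeds* if, for every $\beta\in\mathcal B_h$, it outputs one novel word per topic with probability at least $2/3$.

If $R_lx=R_lx'$, then $\langle x,\theta\rangle=\langle x',\theta\rangle$ almost surely under $\pi_l$. Server $l$ therefore cannot distinguish the two loadings.

**Definition 1.** Topic $k$ is *hidden at margin $h$ with $S$ decoys* if there are $x^*\in\mathcal N_k$ and $x^1,\dots,x^S\in Q_h$ such that each server $l$ has a type $s(l)\in[S]$ with
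$$R_lx^{s(l)}=R_lx^*.$$
One can always take $S\le L$. A topic that is not hidden is *visible*.

If all topics are visible, compactness gives
$$\nu:=\min_k\min_{x\in\mathcal N_k}\max_l\operatorname{dist}(R_lx,R_lQ_h)>0.\tag{1}$$

**Selecting from a shortlist.** All our protocols end with the following step.

**Lemma 1.** *Let $\mathcal A$ be a linear map into a normed space with $\|\mathcal Ax\|\ge c_0\|x\|_1$. Let $\mathcal I$ contain a novel word of every topic, and suppose $\|z_i-\mathcal Ax_i\|\le\epsilon\le c_0h/(8\kappa^3)$ for $i\in\mathcal I$. Call a $K$-subset $\mathcal J\subseteq\mathcal I$ valid if every $z_i$ is within $(1+\kappa^2)\epsilon$ of some $\sum_{j\in\mathcal J}\lambda_jz_j$ with $\lambda\ge0$ and $\sum_j\lambda_j\le\kappa^2$. Then a valid subset exists, and every valid subset has one novel word per topic.*

*Proof.* Choose one novel word per topic. Every loading is a nonnegative combination of their loadings, with coefficients summing to at most $\kappa^2$. This subset is therefore valid.

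Now let $\mathcal J$ be valid and let $i\in\mathcal I$ be novel for topic $k$. Some $y=\sum_{j\in\mathcal J}\lambda_jx_j$ satisfies
$$\|y-x_i\|_1\le2(1+\kappa^2)\epsilon/c_0<h/(2\kappa).$$
If no word of $\mathcal J$ were novel for $k$, the mass of $y$ outside coordinate $k$ would be at least $h\|y\|_1>h/(2\kappa)$. This is a contradiction. □

**What one server can learn.** A standard spectral estimate recovers the local geometry.

**Lemma 2.** *Let $W\log W\le H\le W^2$ and $\epsilon=C\sqrt{W\log W/H}$. Server $l$ can compute vectors $z_{l,i}\in\mathbb R^K$, of $O(\log W)$ bits each, with the following property. With probability at least $1-1/W$, there is a matrix $A_l$ with $\|A_l\|\le\kappa$ such that*
$$\|z_{l,i}-A_lx_i\|\le\epsilon\quad\text{for all }i,\qquad \|A_lx\|\ge\|R_lx\|/\kappa-\epsilon\|x\|\quad\text{for all }x.$$

**What many servers can compute together.** Word counts give server $l$ the projections $\langle x_i,a_l\rangle$. With enough different projections, the servers can form a sum that cancels for every word except those near a chosen point.

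**Definition 2.** The means $a_l$ are *$(\rho,\delta)$-spread* if the probability simplex contains a ball $\mathbb B=\{\theta:\sum_k\theta_k=1,\ \|\theta-b\|\le\rho\}$ in which every point is within $\delta$ of some $a_l\in\mathbb B$.

**Lemma 3.** *Fix $\rho>0$ and $r\ge1$, and allow constants to depend on them. Let $0<\tau\le1$ and $J=\tau^{-2}\log W$. Suppose the $a_l$ are $(\rho,c/J^2)$-spread. For every $z\in[-r,r]^K$ there are functions $f_l:\mathbb R\to\mathbb C$ with*
$$\sum_l\|f_l\|_\infty\le2,\qquad\sum_l\operatorname{Lip}(f_l)\le CJ,$$
*such that $F(x)=\sum_lf_l(\langle x,a_l\rangle)$ satisfies, on $[-r,r]^K$,*
$$|F(x)|\ge\tfrac12\ \text{ if }\|x-z\|_\infty\le c/J,\qquad |F(x)|\le\tfrac2W\ \text{ if }\|x-z\|_\infty\ge\tau.$$

The function $F$ is a wave packet, that is, a bump multiplied by a fast oscillation. The oscillation moves all its frequencies into the cone of available directions. No single direction needs to separate $z$ from the other loadings.

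## 3 Distributed Novel Word Detection

In all protocols, each server uses only $H'=\min(H,W^2)$ of its documents.

### 3.1 Index passing scheme (Alg.-Net)

**Algorithm 1.**

1. Server $l$ computes the $z_{l,i}$ of Lemma 2. It writes the indices of a maximal $\nu/(4\kappa)$-separated subset of these vectors. Let $\mathcal I$ be the union of the lists.
2. Each server writes $z_{l,i}$ for all $i\in\mathcal I$.
3. The center applies Lemma 1 to $z_i=(z_{l,i})_l$, with norm $\max_l\|z_{l,i}\|$.

On the event of Lemma 2, each list has at most $(C/\nu)^K$ entries. We truncate the lists at that length. The value passing variant, *Alg.-Full*, takes $\mathcal I=[W]$ and writes no lists. Counting bits gives the following.

**Proposition 1.** *For fixed $L$ and $\nu$, Alg.-Net costs $O(\log W)$ bits in two rounds. Alg.-Full costs $O(LW\log W)$ bits in one round.*

### 3.2 Wave packet passing scheme (Alg.-Packet)

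Let $v_{l,i}$ be $W/H'$ times the number of documents used at server $l$ whose first word is $i$. Its mean is $\langle x_i,a_l\rangle$. Put $\epsilon=C\sqrt{W\log W/H'}$.

Call a $K\times K$ matrix *regular* if its entries lie in $[0,\kappa]$ and its determinant has absolute value at least $\kappa^{-K}$. We use Lemma 3 with $\tau=ch$ and a constant $r$, both fixed in Section D.

We also use an $\ell_2$ sampler (Monemizadeh and Woodruff, 2010). For a nonzero $u\in\mathbb Z^n$ with polynomially bounded entries, this is a random linear sketch of $\operatorname{polylog}n$ bits. It returns each index $j$ with probability at least $u_j^2/(4\|u\|^2)-n^{-3}$. By linearity, the servers can sketch a sum by writing sketches of its summands.

**Algorithm 2.**

1. Public coins choose $C$ independent uniform $K$-tuples of words. For each tuple, server $l$ writes the vector $\phi_l\in\mathbb R^K$ of the corresponding $v_{l,i}$.
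2. For each tuple, all parties choose, by a fixed rule, a regular $\hat A$ and $(\rho,c/J^2)$-spread probability vectors $\hat a_l$ with $\|\phi_l-\hat A\hat a_l\|_\infty\le\epsilon$ for all $l$. The tuple is discarded if no choice exists.
3. For each remaining tuple and each $z$ in a $(c/J)$-net of $[-r,r]^K$, take the $f_l$ of Lemma 3 for $(\hat a_l)$. The servers write $CJ^2(1+W\epsilon^2)$ independent $\ell_2$ sketches of
$$u_i=\sum_lf_l(v_{l,i}),\qquad i\in[W].$$
Real and imaginary parts are treated as separate coordinates, and each summand is rounded to a multiple of $W^{-2}$.
4. Let $\mathcal I$ be the set of sampled words. The servers write $v_{l,i}$ for $i\in\mathcal I$. The center applies Lemma 1 to $z_i=(v_{l,i})_l$ in the maximum norm.

The net has $O(J^K)$ points, so counting bits gives the following.

**Proposition 2.** *For fixed $\rho$, $h\ge1/\log W$ and $L\le W$, Alg.-Packet uses three rounds and costs at most $L(1+W^2/H)\log^CW$ bits.*

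We make no claim about the running time of Step 2.

## 4 Theoretical Analysis

Our main lower bound applies to every family of priors that hides a topic.

**Theorem 1.** *Suppose some topic is hidden at margin $h$ with $S$ decoys, and $M=LH\ge W$. Every successful protocol, even one that knows the priors, has cost*
$$B\ge\frac{c\,W^2}{S\,M\log M}.$$
*The constant depends only on $K,N,\kappa$.*

The proof also shows that $\Omega(W)$ documents are needed in this setting even with unlimited communication. Close to that sample size, Definition 1 determines the cost.

**Theorem 2.** *Fix $L$, $h$ and priors with $R$ nonsingular, and allow constants to depend on them. Let $H\ge CW\log W$.*

*(a) If all topics are visible, Alg.-Net succeeds with $O(\log W)$ bits.*

*(b) If some topic is hidden, Alg.-Full succeeds with $O(W\log W)$ bits. If also $H\le W^{1+o(1)}$, every successful protocol needs $W^{1-o(1)}$ bits.*

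The bound in Theorem 1 decays as the corpus grows. The next theorem shows that this rate of decay is attained.

**Theorem 3.** *Fix $\rho>0$ and allow constants to depend on it. Let $1/\log W\le h\le1/4$ and $L\le W$. Suppose the means are $(\rho,\,ch^4/\log^2W)$-spread and $H\ge Ch^{-4}W\log^3W$. Then Alg.-Packet succeeds without knowing the priors.*

*If, in addition, $L\le\operatorname{polylog}W$ and some topic is hidden, the least cost of a successful protocol is*
$$1+W^2/H$$
*up to polylogarithmic factors in $W$.*

With few servers, the decay must stop.

**Theorem 4.** *Suppose some topic is hidden at margin $h_0$ with $S\ge2$ decoys, and let $h\le h_0/(S\kappa^2)$. For every $H$, a protocol that succeeds on $\mathcal B_h$ has cost*
$$B\ge\frac{c\sqrt W}{S2^S}-2K.$$

These lower bounds concern heterogeneous servers. If all servers have the same nonsingular correlation matrix, no topic is hidden. We also leave open the exact cost for a fixed number of servers when $H$ is much larger than $W$.

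## 5 Examples

### 5.1 Servers with missing topics

Suppose every server lacks some topic $j\ne k$. Then topic $k$ is hidden, with $x^*=e_k$ and the $K-1$ decoys $e_k+e_j$. For $M\ge W$, Theorem 1 gives $B=\Omega(W^2/(M\log M))$, regardless of the number of servers.

### 5.2 One random projection per server

In this example the solid angles of Ding et al. (2014) constrain all protocols.

Let $y_1,\dots,y_K$ be affinely independent points with mean $\bar y$. The solid angle $q_k$ is the probability that $y_k$ maximizes $\langle y_j,d\rangle$ for a standard Gaussian $d$. Put $q_\wedge=\min_kq_k$.

Each server draws its own $d$ and sets $g_j=\langle y_j-\bar y,d\rangle$. Its prior is uniform on the two vectors $(\mathbf 1\pm g/\|g\|_\infty)/K$. Its view of a loading $x$ is thus $\|x\|_1$ and the single projection $\langle x,g\rangle$.

If $g_k$ is the strict maximum or minimum of $g$, no other nonnegative vector has the same view as $te_k$. Otherwise, almost surely, $g_k=\lambda g_i+(1-\lambda)g_j$ for some $i,j\ne k$ and $\lambda\in(0,1)$. Then $(e_k+\lambda e_i+(1-\lambda)e_j)/2$ is a decoy for $e_k$. Hence topic $k$ is hidden with probability exactly $(1-2q_k)^L$. Also, $R$ is almost surely nonsingular once $L\ge K-1$.

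Draw the priors, fix them, and let $W\to\infty$ with $CW\log W\le H\le W^{1+o(1)}$. Theorems 1 and 2 give each of the following with probability at least $0.9$ over the priors.

- If $L\le1/(20q_\wedge)$, every successful protocol needs $W^{1-o(1)}$ bits.
- If $L\ge\log(10K)/(2q_\wedge)$, then $O(\log W)$ bits suffice.

### 5.3 One topic mixture per server

Let $\pi_l$ be a point mass at $a_l$, with all entries at least $1/(2K)$. Every topic $k$ is hidden at margin $1/4$, since $a_{l,k}\mathbf 1$ is a decoy for $e_k$ at server $l$. Take $h=1/\log W$.

- Let the $a_l$ form a $(c/\log^6W)$-net of the ball of radius $1/(2K)$ around $\mathbf 1/K$. This uses $O(\log^{6(K-1)}W)$ servers. By Theorem 3, the optimal cost at $H=W^{1+t}$ is $W^{1-t+o(1)}$ for every fixed $0<t\le1$. It is polylogarithmic at $t=1$.
- If instead $2\le L\le\log W/(4\kappa^2)$, Theorem 4 gives $B\ge W^{0.4}$ for every $H$ and every such choice of the $a_l$.

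## Supplementary Material

### A Proof of Theorem 1

#### A.1 Two tools

Write $\mathsf d(P,P')=\|\sqrt P-\sqrt{P'}\|$. Then $\mathrm{TV}\le\mathsf d$, $\mathsf d^2\le\mathrm{KL}$, and $\mathsf d^2$ is jointly convex.

Suppose $S$ players have independent inputs, and each player has two possible input laws. For $b\in\{0,1\}^S$, let $P_b$ be the resulting transcript law of a private-coin protocol. Then
$$\mathsf d^2(P_{e_s},P_{\mathbf 0})\le2\,\mathsf d^2(P_{\mathbf 1},P_{\mathbf 0}),\qquad \mathsf d^2(P_{\mathbf 1},P_{\mathbf 0})\le C\sum_s\mathsf d^2(P_{e_s},P_{\mathbf 0}),\tag{2}$$
where $C$ is absolute. The first inequality follows from the Pythagorean lemma of Bar-Yossef et al. (2004), applied to player $s$ and the rest. The second is due to Jayram (2009); see Lemma 2 of Braverman et al. (2016).

**Lemma 4.** *Let $w\sim\mathrm{Dirichlet}(\alpha/S,\dots,\alpha/S)$. Given $w$, let $D\in[S]^n$ have independent entries with law $w$, where $n\ge1$.*

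*(a) For every vector-valued $f$,*
$$\mathbb E\|f(D)-\mathbb Ef\|^2\le(1+n/\alpha)\,\mathbb E\|f(D)-\mathbb E[f\mid w]\|^2.$$

*(b) If $\alpha\le1/(1+\log n)$, each constant sequence has probability at least $1/(eS)$.*

*Proof.* (a) We recall the known spectral computation. Let $\mathcal U\varphi=\mathbb E[\varphi(w)\mid D]$, and let $n_s$ count the entries of $D$ equal to $s$.

Consider a monomial $\prod_{s<S}w_s^{j_s}$ of degree $j$. Its image under $\mathcal U$ is a polynomial in the counts with leading term
$$\frac{\prod_sn_s^{j_s}}{\prod_{i=0}^{j-1}(n+\alpha+i)}.$$
The conditional mean of $\prod_sn_s^{j_s}$ given $w$ is $\prod_{i=0}^{j-1}(n-i)\prod_sw_s^{j_s}$ plus terms of lower degree.

Thus the self-adjoint operator $\mathcal U^*\mathcal U$ acts on the orthogonal polynomials of degree $j$ as multiplication by
$$\prod_{i=0}^{j-1}\frac{n-i}{n+\alpha+i}.$$
For $j\ge1$ this lies in $[0,n/(n+\alpha)]$. Polynomials are dense, so $\mathcal U$ and $\mathcal U^*$ have squared norm at most $n/(n+\alpha)$ on mean-zero functions. The law of total variance gives (a), coordinate by coordinate.

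(b) The probability equals
$$\prod_{i=0}^{n-1}\frac{\alpha/S+i}{\alpha+i}\ge\frac1S\prod_{i=1}^{n-1}\frac1{1+\alpha/i}\ge\frac{e^{-\alpha(1+\log n)}}S.\qquad\square$$

#### A.2 The topic matrices

Let $k$ be the hidden topic and put $m=\lceil4\kappa\rceil$. For $x\ge0$ with $\|x\|_1\le\kappa$, a *block with head $x$* consists of $m$ words. The first has loading $x$, and each of the others has loading $(m\mathbf 1-x)/(m-1)$.

The loadings of a block sum to $m\mathbf 1$. A non-head loading has entries within a factor $4/3$ of each other, and its $\ell_1$ norm lies in $[3K/4,2K]$. It therefore belongs to $Q_h$.

The vocabulary consists of:

- $G=\lfloor W/(4m)\rfloor$ *free blocks*, whose heads we will choose;
- one block with head $e_j$ for each $j\ne k$;
- $\lfloor W/(2K)\rfloor$ words with loading $(Ke_j+\mathbf 1)/2$, for each $j\in[K]$;
- remaining words with loading $\mathbf 1$.

The loadings sum to $W\mathbf 1$, so $\beta$ is column stochastic. The last two kinds of loading lie in $Q_h$. The third kind alone gives $W^{-1}\sum_ix_ix_i^\top\succeq(K/16)I\succeq\kappa^{-2}I$. Hence $\beta\in\mathcal B_h$ whenever all free heads lie in $Q_h\cup\{x^*\}$ and at least one equals $x^*$.

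Let $T=MN$ be the number of word occurrences, or *tokens*, and put $\alpha=1/(1+\log T)$. We compare two kinds of experiment.

- In the *reference experiment*, free block $g$ has head $\sum_sw_{g,s}x^s\in Q_h$. The $w_g$ are independent with law $\mathrm{Dirichlet}(\alpha/S,\dots,\alpha/S)$.
- In *planted experiment $g$*, the head of block $g$ is replaced by $x^*$. It is then the only novel word of topic $k$, so the protocol outputs it with probability at least $2/3$.

#### A.3 The information budget

A token falls in a given block with probability $m/W$, whatever the head and the document weights. Let $Z$ record the public coins, all document weights, and, for each token, either its free block or its word if it lies outside the free blocks. Then $Z$ is independent of the free heads. The number $n_g$ of tokens in block $g$ is determined by $Z$ and has mean $Tm/W$.

In the reference experiment, generate a token of block $g$ in a document with weights $\theta$ as follows. Draw a *label* $s$ from $w_g$. Choose the head with probability $\langle x^s,\theta\rangle/m$, and otherwise choose a uniform non-head word of the block. By linearity, this gives the correct law.

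Let $D_g\in[S]^{n_g}$ be the labels in block $g$, and let $\Pi$ be the transcript. The $D_g$ are independent given $(Z,w)$. Therefore
$$\sum_gI(D_g;\Pi\mid Z,w)\le I(D_1,\dots,D_G;\Pi\mid Z,w)\le B.\tag{3}$$

#### A.4 One block

Fix $g$ and condition on $Y=(Z,(w_{g'})_{g'\ne g})$. This variable has the same law in the reference experiment and in planted experiment $g$. Let $\bar P$ and $P^*$ be the respective conditional transcript laws. If $n_g=0$, they are equal. Assume $n_g\ge1$.

Let $P_D$ be the transcript law given $Y$ and $D_g=D$. It does not depend on $w_g$. Put $f(D)=\sqrt{P_D}$ and $V=\mathbb E\|f-\mathbb Ef\|^2$. Let $I_g$ denote $I(D_g;\Pi\mid w_g)$ at the fixed value of $Y$. Then
$$I_g=\mathbb E\,\mathrm{KL}\big(P_{D_g}\,\big\|\,\mathbb E[P_{D_g}\mid w_g]\big)\ge\mathbb E\|f-\mathbb E[f\mid w_g]\|^2\ge\frac{V}{1+n_g/\alpha}.\tag{4}$$
The first inequality uses $\mathrm{KL}\ge\mathsf d^2$ and the fact that a conditional mean minimizes squared error. The second is Lemma 4(a).

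Let $P^s$ be the law obtained when all labels of the block equal $s$. Lemma 4(b) gives
$$\sum_s\|\sqrt{P^s}-\mathbb Ef\|^2\le eSV.$$
Let $s_0$ index the smallest term. The triangle inequality and convexity give
$$\sum_s\mathsf d^2(P^s,P^{s_0})\le4eSV,\qquad\mathsf d^2(\bar P,P^{s_0})\le\mathbb E\|f-\sqrt{P^{s_0}}\|^2\le(1+e)V.\tag{5}$$

Merge the servers of each type into one player. Given $Y$ and $D_g$, the players' inputs are independent. Each input law depends on $D_g$ only through that player's own labels.

At a server of type $s$, we have $\langle x^s,\theta\rangle=\langle x^*,\theta\rangle$ almost surely. Consequently, $P^*$ is exactly the law obtained when each player $s$ has all its labels in the block equal to $s$.

Let $P^{(s)}$ be the law when player $s$ has labels $s$ and all other players have labels $s_0$. Apply the second inequality of (2), with alternatives $s_0$ and $s$ for player $s$. Then, for each $s$, apply the first inequality, with alternatives $s_0$ and $s$ for every player. This gives
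$$\mathsf d^2(P^*,P^{s_0})\le C\sum_s\mathsf d^2(P^{(s)},P^{s_0})\le2C\sum_s\mathsf d^2(P^s,P^{s_0}).$$
Combining with (4) and (5),
$$\mathrm{TV}(P^*,\bar P)\le C\sqrt{S(1+n_g/\alpha)I_g}.\tag{6}$$

#### A.5 Conclusion

In the reference experiment, the output contains at most $K$ free heads. Average (6) over $Y$ and $g$, and use Cauchy–Schwarz and (3):
$$\frac23\le\frac KG+C\sqrt{S\Big(1+\frac{Tm}{W\alpha}\Big)\frac BG}.$$
Since $G\ge cW$ and $T=MN\ge W$, this proves the theorem. □

Using only $P^*=\bar P$ when $n_g=0$ gives $2/3\le K/G+Tm/W$ for any $B$. This is the bound $M=\Omega(W)$ mentioned in Section 4.

### B Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Put $\Gamma=\sqrt W\beta$. Its singular values lie in $[1/\kappa,\kappa]$. If $(i_1,i_2)$ are the first two words of a document, then
$$\mathbb E\,\tfrac W2(e_{i_1}e_{i_2}^\top+e_{i_2}e_{i_1}^\top)=\Gamma R_l\Gamma^\top=:\Sigma.$$
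This random matrix has norm at most $W$ and second moment at most $\kappa WI$. Let $\hat\Sigma$ be its average over half the documents. By the matrix Bernstein inequality, with probability at least $1-W^{-2}$,
$$\|\hat\Sigma-\Sigma\|\le\epsilon_0:=C\sqrt{W\log W/H}.$$

Let $U$ hold orthonormal eigenvectors of $\hat\Sigma$ for its $K$ eigenvalues of largest magnitude. Since $\Sigma$ has rank at most $K$, we have $\|(I-UU^\top)\Sigma\|\le2\epsilon_0$. The identity $\Gamma R_l=\Sigma\Gamma(\Gamma^\top\Gamma)^{-1}$ then gives $\|(I-UU^\top)\Gamma R_l\|\le2\kappa\epsilon_0$. Thus $A_l=U^\top\Gamma R_l$ satisfies both required norm bounds.

For a document in the other half, the vector $W^{3/2}\mathbb I\{i_1=i\}U^\top e_{i_2}$ has mean $A_lx_i$. Each ordered pair of words has probability at most $\kappa^2/W^2$, so this vector has second moment at most $K\kappa^2W$.

Let $z_{l,i}$ be the coordinatewise median of $C\log W$ batch averages. Chebyshev's and Hoeffding's inequalities give error at most $C\sqrt{W\log W/H}$ for all $i$, with probability at least $1-W^{-2}$. Clipping to a constant range and rounding to multiples of $1/W$ preserve this bound, after enlarging $C$. □

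*Proof of Theorem 2.* Apply Lemma 2 with $H'$ documents. Its conclusions hold at all servers with probability at least $1-L/W$. Taking $C$ large makes $\epsilon$ smaller than any prescribed constant. Then
$$\max_l\|A_lx\|\ge\|Rx\|/\kappa-\epsilon\|x\|\ge c\|x\|_1.$$
Lemma 1 therefore applies whenever $\mathcal I$ contains a novel word of each topic. This proves that Alg.-Full succeeds, and Theorem 1 completes (b).

For (a), let $i$ be novel for topic $k$. By (1), some server $l$ has $\|R_l(x-x_i)\|\ge\nu$ for all $x\in Q_h$. The same holds for $x\in\mathcal N_j$ with $j\ne k$, because the segment from $x_i$ to $x$ meets $Q_h$ where its two nonzero coordinates are equal.

So every word $i'$ that is not novel for $k$ satisfies
$$\|z_{l,i'}-z_{l,i}\|\ge\nu/\kappa-C\epsilon>\nu/(4\kappa).$$
By maximality, the list of server $l$ contains a word whose vector is within $\nu/(4\kappa)$ of $z_{l,i}$. That word is novel for $k$. □

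### C Proof of Lemma 3

**The packet.** Let $b$ be the center of $\mathbb B$, and note that $\rho\le1$. Put $p=\lceil8r^2J\rceil$ and $\omega=2Kp/\rho$, and define
$$\Phi(x)=e^{\mathrm i\omega\langle b,x\rangle}\prod_{k=1}^K\cos^p\Big(\frac{x_k-z_k}{2r}\Big).$$
Then $|\Phi(z)|=1$. Since $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$, we have $|\Phi(x)|\le1/W$ on the cube whenever $\|x-z\|_\infty\ge\tau$.

**Its frequencies.** Expanding the cosines gives
$$\Phi(x)=\sum_\xi c_\xi e^{\mathrm i\langle\omega b+\xi,x\rangle},\qquad\sum_\xi|c_\xi|=1,\qquad\|\xi\|_1\le Kp/2.$$
Write $\omega b+\xi=t_\xi\theta_\xi$, where $t_\xi=\omega+\sum_k\xi_k\in[\omega/2,2\omega]$. The coordinates of $\theta_\xi$ sum to one, and $\|\theta_\xi-b\|\le2\|\xi\|_1/t_\xi\le\rho$. Hence $\theta_\xi\in\mathbb B$. In particular, $\Phi$ is $2\omega$-Lipschitz in the maximum norm.

**Passing to the available directions.** Put $D=\lceil16\omega r\rceil$. Choose $c$ so that the spreading distance is at most $\rho/(2D^2)$.

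A real polynomial $q$ of degree at most $D$ on a ball of radius $\rho$ satisfies $\sup\|\nabla q\|\le(D^2/\rho)\sup|q|$ (Kellogg, 1928). It follows that
$$\sup_{\mathbb B}|q|\le2\max_{l:\,a_l\in\mathbb B}|q(a_l)|.\tag{7}$$
By the Hahn–Banach theorem, there are real weights $\lambda_{\xi,l}$, zero unless $a_l\in\mathbb B$, such that
$$\sum_l|\lambda_{\xi,l}|\le2,\qquad q(\theta_\xi)=\sum_l\lambda_{\xi,l}\,q(a_l)\quad\text{whenever }\deg q\le D.$$
The identity extends to complex polynomials by linearity.

For $x$ in the cube and $\theta\in\mathbb B$, we have $|t_\xi\langle\theta,x\rangle|\le2\omega r$. The Taylor polynomial of degree $D$ therefore approximates $\theta\mapsto e^{\mathrm it_\xi\langle\theta,x\rangle}$ on $\mathbb B$ to within $(2\omega r)^{D+1}/(D+1)!\le e^{-D}$. Define
$$f_l(v)=\sum_\xi c_\xi\lambda_{\xi,l}\,e^{\mathrm it_\xi v}.$$
Then $|F-\Phi|\le3e^{-D}\le1/W$ on the cube. Also $\sum_l\|f_l\|_\infty\le2$ and $\sum_l\operatorname{Lip}(f_l)\le4\omega\le CJ$.

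The upper bound on $|F|$ follows from that on $|\Phi|$. The lower bound holds when $\|x-z\|_\infty\le1/(8\omega)$, by the Lipschitz bound on $\Phi$. □

### D Proof of Theorem 3

By Bernstein's inequality, with probability at least $0.99$,
$$|v_{l,i}-\langle x_i,a_l\rangle|\le\epsilon\quad\text{for all }l,i.$$
Assume this event.

**A common coordinate system.** Let the rows of $A$ be the loadings of a uniform $K$-tuple of words. Then
$$\mathbb E\det(A)^2=K!\det\Big(W^{-1}\sum_ix_ix_i^\top\Big)\ge2\kappa^{-2K},\qquad\det(A)^2\le\kappa^{2K}.$$
So $A$ is regular with probability at least $\kappa^{-4K}$. With probability at least $0.99$, one of the $C$ tuples is regular. Fix such a tuple.

Step 2 is feasible for it, since $(A,(a_l))$ is one admissible choice. Put $\hat x_i=\hat A^\top A^{-\top}x_i$. Regular matrices and their inverses have bounded norms, and $\|\hat A\hat a_l-Aa_l\|_\infty\le2\epsilon$. Hence, for constants $r,C_1\ge1$ depending only on $K$ and $\kappa$,
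$$|v_{l,i}-\langle\hat x_i,\hat a_l\rangle|\le C\epsilon,\qquad\|\hat x_i\|_\infty\le r,\qquad\|x_i-x_j\|_1\le C_1\|\hat x_i-\hat x_j\|_\infty.$$
The algorithm uses this $r$ and $\tau=h/(4C_1\kappa)$. Thus $J=\Theta(h^{-2}\log W)$.

**Sampling a novel word.** Let $i^*$ be novel for topic $k$. Take a net point $z$ with $\|z-\hat x_{i^*}\|_\infty\le c/J\le\tau$. The Lipschitz bound in Lemma 3 gives
$$|u_i-F(\hat x_i)|\le CJ\epsilon+2L/W^2.$$
Since $\epsilon\ge W^{-1/2}$ and $L\le W$, there is a $\sigma=O(J\epsilon)$ such that
$$|u_{i^*}|\ge\tfrac12-\sigma,\qquad|u_i|\le\sigma\ \text{ whenever }\|\hat x_i-z\|_\infty\ge\tau.$$
The assumptions on $H$ and $h$ ensure $\sigma\le1/4$.

Any word with $\|\hat x_i-z\|_\infty<\tau$ has $\|x_i-x_{i^*}\|_1\le2C_1\tau<h/\kappa$. Such a word is novel for $k$, because every other loading has mass at least $h/\kappa$ outside coordinate $k$.

The novel words of topic $k$ therefore carry at least a fraction $1/(1+16W\sigma^2)$ of $\|u\|^2$. Each sampler returns one of them with probability at least $c/(1+W\sigma^2)$. So the samplers in Step 3 find one with probability at least $1-1/(100K)$. By a union bound, $\mathcal I$ contains a novel word of every topic with probability at least $0.99$.

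**Selection.** Apply (7) to linear functions and the true means. Since $\mathbb B$ is a ball of radius $\rho$ in the simplex,
$$\max_l|\langle x,a_l\rangle|\ge\tfrac12\sup_{\theta\in\mathbb B}|\langle x,\theta\rangle|\ge c_0\|x\|_1$$
for a constant $c_0>0$. The assumptions also give $\epsilon\le c_0h/(8\kappa^3)$. Lemma 1 shows that the output is correct. The total failure probability is at most $0.03$.

For the final assertion, Proposition 2 gives the upper bound. Theorem 1 with $S\le L$ gives the lower bound for $H\le W^2$. For larger $H$, it still shows that at least one bit is needed. □

### E Proof of Theorem 4

In number-on-forehead disjointness, there are bits $b_{s,g}$ for $s\in[S]$ and $g\in[G]$. Player $s$ sees all of them except row $s$. The players must decide whether some column consists entirely of ones. Every public-coin protocol with error at most $1/3$ needs $\Omega(\sqrt G/(S2^S))$ bits (Sherstov, 2014).

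Use the vocabulary of Section A.2, and give free block $g$ the head
$$\frac1S\sum_{s=1}^S\big(b_{s,g}\,x^*+(1-b_{s,g})\,x^s\big).$$
If column $g$ consists of ones, this head is $x^*$. Otherwise its $\ell_1$ norm lies in $[1/\kappa,\kappa]$, and its mass outside any one coordinate is at least $h_0/(S\kappa)\ge h\kappa$. In that case it belongs to $Q_h$.

At a server of type $s$, we have $\langle x^*-x^s,\theta\rangle=0$ almost surely. The law of its documents therefore does not depend on row $s$. Player $s$ can sample these documents and simulate all servers of that type.

After running the protocol, the players check the column of each output word that is a free head. Each check takes two bits: player 1 announces $\prod_{s\ge2}b_{s,g}$, and player 2 announces $b_{1,g}$.

If an all-ones column exists, then $\beta\in\mathcal B_h$, and the players find such a column with probability at least $2/3$. If none exists, no check passes. They thus solve disjointness with $B+2K$ bits. Since $G\ge cW$, the theorem follows. □
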